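# Seeded Entropy as a Provable Fingerprint for Hallucinations: A Random-Length Functional Representation Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Token entropy mixes two things: how many ways there are to say something, and whether the model knows what to say. We prove that the first can be removed without changing what the model generates. Every Bayesian autoregressive model has a *seeded* version, which reads an extra random input carrying no information about the world and has exactly the same output law. For a suitable seed, the expected sum of token entropies up to any stopping time lies between $I$ and $I+96\sqrt I$, where $I$ is the epistemic uncertainty accumulated by that time. One seed serves all stopping times, and the bound does not depend on the length, the vocabulary, or the dependence between tokens. The square root is optimal for both small and large $I$. For factual languages, the optimal gap at large $I$ is logarithmic. We also show that the distribution of seeded entropies in one greedy pass competes with the best detector that has unlimited passes and knows the model's entire posterior. In the worst case over definitions of hallucination, it loses nothing for binary tokens and an explicit length-free factor otherwise. The mean and maximum entropy do not suffice for this.

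## 1 Introduction

The entropy of the next-token distribution is among the cheapest signals of hallucination. Villani et al. [1] report that its distribution along one generation separates faithful from hallucinated answers about as well as methods that sample many answers. Their guarantees take the separation as a hypothesis and treat the entropies as i.i.d. They leave sequential dependence, stochastic decoding and long-form text open.

Behind these questions is a more basic one: *can the entropies of a single pass measure what a model does not know?* For ordinary logits they cannot in general. Consider two models with the same output law $Q$. The first knows the answer, and $Q$ describes its choice of wording. The second is guessing, and $Q$ describes its belief about the one correct string. Their logits agree everywhere, so no number of passes distinguishes them.

We show that the answer changes once the model is given a random seed. The seed is independent of the facts, so it cannot resolve ignorance, but it can settle the wording. The difficulty is that wording and content are not stored in separate tokens. Supplying the sampler's usual noise fails, because the leftover entropy can grow with the length of the text. Settling the whole text at once controls the total entropy but not where it appears.

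**Contributions.**

- **A random-length functional representation theorem.** One seed makes cumulative entropy match cumulative epistemic uncertainty, up to a square-root term, at every stopping time (Theorem 1). The strong functional representation lemma [2] and its refinements [4, 5] control a single time fixed in advance.
- **One pass against unlimited passes.** An explicit statistic of the seeded entropy distribution is a near-optimal detector at every operating point (Theorem 2). We also obtain a streaming test for sampled long-form text (Corollary 1).
- **Matching lower bounds.** The rates in Theorem 1 are optimal at both ends of the scale. Seeds without look-ahead admit no length-free bound (Theorem 3).

## 2 Background

**Notation.** Logarithms are natural and $H_2$ is the binary entropy function. The vocabulary $\mathcal V$ has size $d$. Texts lie in $\mathcal V^M$, with shorter ones padded. For a law $P$ on texts, $P(x)$ is the probability of beginning with the prefix $x$. We write
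$$\psi(\alpha)=(1+\alpha)\log(1+\alpha)-\alpha\log\alpha .$$
This function is increasing and concave. It is asymptotic to $\alpha\log(1/\alpha)$ at $0$ and to $\log\alpha$ at $\infty$.

**Bayesian language models.** Fix a prompt. A *model* consists of a belief $\pi$ over a finite set of worlds and, for each world $w$, the law $P_w$ of the text that a writer who knew $w$ would produce. The model generates from $Q=\sum_w\pi(w)P_w$. The laws $P_w$ are arbitrary. We discard worlds and prefixes of probability zero.

Let $W\sim\pi$ and $X\sim P_W$, and define
$$L_w(x)=\frac{P_w(x)}{Q(x)},\qquad i_t=\log L_W(X_{\le t}),\qquad A_t=\sum_{r\le t}\mathbb E[i_r-i_{r-1}\mid X_{<r}].$$
The increments of $A_t$ are conditional mutual informations. Thus $A_t$ is nondecreasing, and it is determined by $X_{<t}$.

**Definition 1 (Epistemic uncertainty).** For a stopping time $\tau\in\{0,\dots,M\}$ of the text, the epistemic uncertainty up to $\tau$ is
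$$I_\tau=I(W;X_{\le\tau})=\mathbb E\,i_\tau=\mathbb E A_\tau .$$

Typical stopping times are the end of the first claim and the end of the answer. The ordinary token entropies up to $\tau$ have expected sum $I_\tau+H(X_{\le\tau}\mid W)$. The second term is due to wording and can be linear in the length.

**Definition 2 (Factual model).** A model is *factual* if, for every prefix $x$, all nonzero values of $w\mapsto P_w(x)$ are equal.

In a factual model, the world decides whether a text is true but does not otherwise affect its probability. Then $i_t=-\log s(X_{\le t})$, where $s(x)=\pi\{w:P_w(x)>0\}$ is the probability that $x$ is true.

## 3 Methodology

We first construct the seeded model and then use its entropies for detection.

**Definition 3 (Seed).** A *seed* is a random variable $R$, independent of $W$, together with a map $g$ such that $g(w,R)\sim P_w$ for every $w$. The *seeded model* is
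$$q_R(x)=\pi\{w:\ g(w,R)\text{ begins with }x\}.$$

The seeded model is the minimizer of ordinary next-token log loss on pairs $(R,g(W,R))$. Since $\mathbb E q_R=Q$, sampling from it with a fresh seed reproduces the original output law.

Put $X=g(W,R)$, so that given $R$ the text $X$ is a sample from $q_R$. Let $h_t$ be the entropy of the next-token distribution $q_R(\cdot\mid X_{<t})$, and set
$$C_t=\sum_{r\le t}h_r,\qquad \ell_t=-\log q_R(X_{\le t}),\qquad \Delta_\tau=\mathbb E C_\tau-I_\tau .$$
We have $\mathbb EC_\tau=\mathbb E\ell_\tau=H(X_{\le\tau}\mid R)=I(W;X_{\le\tau},R)$. Hence
$$\Delta_\tau=I(W;R\mid X_{\le\tau})\ge0. \tag{1}$$
So no seed can hide ignorance. Our main result is that one seed removes nearly everything else.

**Theorem 1 (Random-length functional representation).** *Every model has a seed such that, for all stopping times $\tau$,*
$$I_\tau\ \le\ \mathbb E\sum_{t\le\tau}h_t\ \le\ I_\tau+96\sqrt{I_\tau}.$$
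*Every factual model has a seed such that $\Delta_\tau\le36\,\psi(I_\tau)$ for all $\tau$.*

The proof is in Appendix A. It hides the informed writer's text in a random tree of decoy texts, which branches at the rate at which information about the world accumulates. The tree reveals little about the world, yet locating any prefix within it costs little more than the information in that prefix.

**The detection problem.** The true world $W^\star\sim\pi$ is independent of everything the model computes. As in [1], an oracle defines hallucination: $\mathcal O(w,x)=1$ means that $x$ is a hallucination in world $w$. A procedure either releases a text $\hat X$ or raises a flag at cost $\lambda\in(0,\frac12)$. Its loss is
$$\mathcal L_\lambda=\lambda\,\mathbb P(\text{flag})+\max_{\mathcal O}\Big[\mathbb P\big(\text{release},\ \mathcal O(W^\star,\hat X)=1\big)-\mathbb P\big(\mathcal O(W,X)=1\big)\Big].$$
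The subtracted term is the rate at which the oracle objects even to informed text.

Let $\mathcal L^*_\lambda$ be the least loss of any detector that releases or flags a sample from $Q$. Such a detector may use unlimited passes and may know $\pi$ and every $P_w$. For factual models, $\mathcal L^*_\lambda$ equals the Bayes loss $\mathbb E\min\{\lambda,1-s(X)\}$. Allowing arbitrary decoding lowers $\mathcal L^*_\lambda$ by a factor of at most $1+\lambda$. Both facts are shown in Appendix B.

**Seeded Entropy Score (SES).** Let $\varepsilon(h)\in[0,\frac12]$ solve $H_2(\varepsilon)=\min\{h,\log2\}$.

> **Algorithm 1: Single-pass detection**
> 1. Draw $R$ and decode $q_R$ greedily, obtaining $\hat X$ and its entropies $\hat h_1,\dots,\hat h_M$.
> 2. Compute $\mathrm{SES}=1-\prod_t\big(1-\varepsilon(\hat h_t)\big)$.
> 3. Release $\hat X$ if $\mathrm{SES}\le\lambda$. Otherwise flag it.

The score depends only on the unordered collection of entropies. It uses no reference distribution.

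**Theorem 2 (Power of SES).** *Every model has a seed such that, for all $\lambda\in(0,\frac12)$, Algorithm 1 has loss*
$$\mathcal L_\lambda\le\kappa\,\mathcal L^*_\lambda,\qquad \kappa=1+\frac{\log(d-1)}{\log\frac{1-\lambda}{\lambda}} .$$
*If SES is replaced by $1-q_R(\hat X)$, this holds with $\kappa=1$. The same seed satisfies $\Delta_\tau\le 2+96\sqrt{I_\tau+1}$ for all stopping times.*

For binary tokens $\kappa=1$. For $d=10^5$ and $\lambda=0.05$, we have $\kappa<5$ at every length. The score of [1] combines the mean and the maximum entropy. The next result shows that more of the distribution is needed.

**Proposition 1 (Mean and maximum do not suffice).** *For every $\delta\in(0,\frac12)$ there are two binary factual models with the following property. Under any seeds, their greedy entropy traces have the same length, mean and maximum. Yet their greedy answers are false with probabilities at least $1-\delta$ and at most $\delta$, respectively.*

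*Proof.* Let $P_w$ be the point mass at the string $w$, so that $q_R=Q$ for every seed. Let the bits of $W$ be independent, and put $h=H_2(\delta/2)$. The first model has $k$ bits of entropy $h$, where $(1-\delta/2)^k\le\delta$. The second has one bit of entropy $h$ and $N\ge k$ bits of entropy $(k-1)h/N$. Pad the first with deterministic bits. The second errs with probability at most $\delta/2+N\varepsilon((k-1)h/N)$. This is below $\delta$ for large $N$, since $\varepsilon(z)/z\to0$ as $z\to0$. ∎

**Sampling and long-form text.** A long answer calls for a test that runs during generation. Sample from $q_R$, release token $t$ as long as $C_t\le\theta$, and raise an alarm when this first fails.

**Corollary 1 (Streaming test).** *For the first seed in Theorem 1, the following hold.*

*(a) **Missed hallucinations.** Suppose the oracle accepts in world $w$ every prefix with $P_w(x)>0$. Then the released text is hallucinated with probability at most $1-e^{-\theta}$.*

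*(b) **Premature alarms.** For every $\alpha\ge0$, the probability of an alarm at a step with $A_t\le\alpha$ is at most $(\alpha+96\sqrt\alpha)/\theta$.*

*(c) **Accuracy of one run.** With $\Lambda=2\log(edM)$, every stopping time satisfies*
$$\mathbb E|C_\tau-i_\tau|\le\Delta_\tau+1+\sqrt{1+\Lambda(I_\tau+\Delta_\tau)} .$$

In a factual model, part (c) says that one entropy trace estimates $-\log s(X_{\le\tau})$, the negative log-probability that the text so far is true. The relative error vanishes once $I_\tau\gg\log(dM)$.

## 4 Tightness

We address two questions: (Q1) can the gaps in Theorem 1 be reduced, and (Q2) would a token-by-token seed do?

**Setup.** We say that a seed has *no look-ahead* if token $t$ of $g(w,R)$ depends on $w$ only through the distributions $P_w(\cdot\mid X_{<r})$ with $r\le t$. This covers Gumbel-max, inverse-CDF and arithmetic sampling. The first two parts below place no restriction on the seed.

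**Theorem 3 (Lower bounds).**

*(a) There are binary models with $I_M\to0$ in which every seed has $\Delta_M\ge\sqrt{I_M}/3$. There are binary models with $I_M\to\infty$ in which every seed has $\max_t\Delta_t\ge\sqrt{I_M}/15-1$.*

*(b) Both as $I_M\to0$ and as $I_M\to\infty$, there are factual models in which every seed has $\max_t\Delta_t\ge(1-o(1))\,\psi(I_M)$.*

*(c) For every $M$ and $\alpha\in(0,1]$, there is a binary model with $I_M\le\alpha$ in which every seed without look-ahead has $\mathbb EC_M\ge\sqrt{\alpha M}\,\log2$.*

**Interpretation.** At one prescribed time, a gap of $O(\log I)$ is achievable for large $I$ [2]. Part (a) shows that serving all times raises the optimal order to exactly $\sqrt I$. For factual models the one-time gap is bounded [5], and part (b) shows that it rises to $\log I$. The proofs are in Appendix C.

## 5 Related Work

**Hallucination detection in LLMs.** The oracle formulation and the entropy distribution as an object of study come from [1]. Distributions over worlds are used by Kalai and Vempala [9]. Semantic entropy [10] removes wording by clustering many samples.

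**Uncertainty quantification.** Malinin and Gales [11] compute mutual information from an ensemble. Closest to our aim are Johnson et al. [12] and Abbasi-Yadkori et al. [13], who isolate epistemic uncertainty by conditioning on other answers. We condition on an input that carries no information about the world. Shared Gumbel noise has been used to couple ensemble members [14], and Theorem 3(c) limits that approach. Our loss adapts Chow's reject option [15]. The comparison between entropy and error probability behind SES is classical [16].

**Channel simulation.** The closest mathematical result is the strong functional representation lemma of Li and El Gamal [2], which builds on Harsha et al. [3]. Recent work determines its constants [4, 5]. Sriramu and Wagner [6] treat memoryless channels, and their singular channels correspond to our factual models. These results concern one block. Applying them to each token gives a gap bound linear in the length. Applying them to longer blocks gives order $\sqrt{I\log I}$ at large $I$, which misses both of our rates.

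We borrow several ideas. Sending a quantized information density first is from [6], and cutting a transcript by accumulated divergence is from [7]. Size-biased trees are from [8], and selecting a codeword in proportion to its likelihood is from [17]. The seed in Theorem 2 starts with the first step of the rejection sampler in [3]. Its level sets also appear in [2, Proposition 1].

## 6 Conclusion

Token entropy can be made to measure ignorance throughout a generation, with no change to the output law and no independence assumption. The optimal worst-case gap is of square-root order in general and logarithmic for factual models. After seeding, the entropy distribution of one pass is a near-optimal detector.

**Limitations.** These are representation theorems for an ideal Bayesian model. They do not certify the logits of existing networks, and errors to which $\pi$ gives no weight go undetected. Training a seeded model requires seeded examples from an informed writer. Our construction may take exponential time, and its constants are not optimized. We report no experiments.

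## Appendix A: Theory for Seeding

We first treat models with little information, then models with bounded $A_M$, and finally join the pieces. We use the following result, which is [2, Theorem 1] converted to nats.

**Strong functional representation lemma (SFRL).** *Let $W$ and $T$ take values in Polish spaces, with $J=I(W;T)<\infty$. Then $T$ can be written as a function of $W$ and a variable $R$ independent of $W$, with $H(T\mid R)\le J+\log(1+J)+4$.*

We write $\mathbb E_\otimes$ and $\mathbb P_\otimes$ when the world and the text are independent with laws $\pi$ and $Q$.

### A.1 The draft seed

Draw a draft $Y\sim Q$ and a uniform $\zeta\in[0,1]$, independently of each other and of $W$. Let $B=\mathbf 1\{\zeta>L_W(Y)\}$. If $B=0$, output $X=Y$. In world $w$, this step outputs $x$ with probability $\min\{P_w(x),Q(x)\}$.

The remaining mass is $\rho_w=\sum_x(P_w(x)-Q(x))_+$. Put $\rho=\mathbb E\rho_W$. The *residual model* has belief $\pi(w)\rho_w/\rho$ and laws $(P_w-Q)_+/\rho_w$. If $B=1$, generate $X$ using an independent seed $R'$ of the residual model. This step is omitted if $\rho=0$.

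Then $R=(Y,\zeta,R')$ is a seed. With $F_x(z)=\pi\{w:L_w(x)<z\}$, we have $\mathbb P(B=1\mid Y,\zeta)=F_Y(\zeta)$. Moreover,
$$q_R(Y)\ge1-F_Y(\zeta), \tag{2}$$
$$H(X_{\le\tau}\mid R)\le H(B\mid Y,\zeta)+\rho\,H(X_{\le\tau}\mid R',B=1). \tag{3}$$

**Lemma 1 (Little information).** *If $I=I_M\le1$, some seed has $H(X\mid R)\le15\sqrt I$. For a factual model, it also has $H(X\mid R)\le9\psi(I)$.*

*Proof.* If $I=0$ then $X=Y$, so assume $\eta=\sqrt I>0$. Take $R'$ from the SFRL and put $J=I(W;X\mid B=1)$. By (3),
$$H(X\mid R)\le H(B\mid Y,\zeta)+2\rho J+4\rho. \tag{4}$$
Let $L=L_W(Y)$, $D=(L-1)_+$ and $\phi=L\log L-L+1$, so that $\mathbb E\phi=I$. We use the elementary bounds $\phi\ge(1-L)_+^2/2$ and $\phi\ge\min\{D,D^2\}/3$.

For the first term of (4), Gibbs' inequality gives $H_2(p)\le\beta p+e^{-\beta}$. Taking $\beta=z/\eta$,
$$H(B\mid Y,\zeta)=\mathbb E\int_0^1H_2\big(F_Y(1-z)\big)\,dz\le\frac{\mathbb E(1-L)_+^2}{2\eta}+\eta\le2\eta .$$

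For the second term, bound $J$ by the average divergence of the residual laws from $Q$. Since $\mathbb E[D\mid W]=\rho_W$,
$$\rho J\le\mathbb E\Big[D\log\frac D{\rho_W}\Big]=\mathbb E\Big[D\log\frac D\eta\Big]+\mathbb E\Big[\rho_W\log\frac\eta{\rho_W}\Big]. \tag{5}$$
The last expectation is at most $\eta/e$. If $D\le1$, then $D\log(D/\eta)\le D^2/\eta\le3\phi/\eta$. If $D>1$, then $D\log D\le\phi+D$, so $D\log(D/\eta)\le\phi+D/\eta\le4\phi/\eta$. Hence $\rho J\le5\eta$.

Pinsker's inequality gives $\rho\le\eta/\sqrt2$. Thus (4) is at most $15\eta$.

In a factual model, $L\in\{0,1/s(Y)\}$. Therefore $\rho=\mathbb E[1-s(Y)]\le I\le\psi(I)$ and $H(B)=H_2(\rho)\le\psi(\rho)\le\psi(I)$. Also $D\log D\le L\log L$, so the inequality in (5) and Jensen's inequality give $\rho J\le I+\rho\log(1/\rho)\le2\psi(I)$. Now (4) is at most $9\psi(I)$. ∎

### A.2 The decoy tree

A *budget* is a function $u$ on prefixes that vanishes on the empty string and does not decrease under extension. Write $U_t=u(X_{\le t})$.

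**Lemma 2 (Decoy tree).** *For any budget, put*
$$\Gamma=\mathbb E\max_{0\le t\le M}(i_t-U_t)+\log(1+2\,\mathbb EU_M).$$
*There is a seed such that, for all stopping times,*
$$H(X_{\le\tau}\mid R)\le\mathbb EU_\tau+\Gamma+\log(1+\Gamma)+4 .$$

*Proof.* **Construction.** Grow a random tree $T$ of depth $M$ whose nodes $v$ are labelled by prefixes $x_v$. The root has the empty label. Consider a node labelled $y$. For each token $a$, put
$$Q_a=Q(a\mid y),\qquad \delta_a=u(ya)-u(y),\qquad m_a=Q_ae^{\delta_a}.$$
The node has one child whose token is drawn from $Q(\cdot\mid y)$. For each $a$, it has a further $\mathrm{Poisson}(m_a-Q_a)$ children labelled $ya$. All draws are independent. Call this law $\mathbb P_0$.

The expected number of nodes labelled $x$ is $Q(x)e^{u(x)}$. The expected number of ordered pairs of distinct children of one node, with tokens $a$ and $a'$, is
$$m_am_{a'}-Q_aQ_{a'}\le m_am_{a'}(\delta_a+\delta_{a'}). \tag{6}$$

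Define a joint law of a world, a tree and a leaf $V$ by
$$\mathbb P(W=w,\,T=\mathsf t,\,V=v)=\pi(w)\,\mathbb P_0(\mathsf t)\,L_w(x_v)\,e^{-u(x_v)} .$$
Summing over trees and over leaves labelled $x$ gives $\pi(w)P_w(x)$. So $X=x_V$ has the correct joint law with $W$. Set
$$Z_w=\sum_{\text{leaves }v}L_w(x_v)e^{-u(x_v)},\qquad Z=\sum_w\pi(w)Z_w=\sum_{\text{leaves }v}e^{-u(x_v)} .$$
With respect to $\mathbb P_0$, these are the densities of $T$ given $W=w$ and of $T$. Consequently
$$J:=I(W;T)=\mathbb E\log Z_W-\mathbb E\log Z,\qquad \mathbb E\log Z\ge0. \tag{7}$$

**The tree reveals little.** We have
$$\mathbb E[Z_w\mid W=w,X=x]=\frac{\mathbb E_0\big[Z_w\cdot\#\{v:x_v=x\}\big]}{Q(x)e^{u(x)}} .$$
Expand the numerator as a sum over pairs of leaves $(v,v')$ with $x_v=x$. The pairs with $v'=v$ contribute $e^{i_M-U_M}$ to the ratio.

Group the other pairs by their last common ancestor, labelled $y=x_{<t}$. Under $\mathbb P_0$, the leaves below a node labelled $ya$ contribute $L_w(ya)e^{-u(ya)}$ to $Z_w$ on average. Distinct subtrees are independent. By (6), this group contributes to the ratio at most
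$$\sum_a m_a(\delta_{x_t}+\delta_a)L_w(ya)e^{-u(ya)}=e^{i_{t-1}-U_{t-1}}\sum_aP_w(a\mid y)(\delta_{x_t}+\delta_a).$$
Writing $G=\max_t(i_t-U_t)$, we obtain
$$\mathbb E[Z_W\mid W,X]\le e^G\Big(1+U_M+\sum_t\mathbb E[U_t-U_{t-1}\mid W,X_{<t}]\Big).$$
The bracket has mean $1+2\mathbb EU_M$. Two applications of Jensen's inequality give
$$\mathbb E\log Z_W\le\Gamma. \tag{8}$$

**Prefixes are cheap to locate.** Let $V_\tau$ be the ancestor of $V$ at depth $\tau$. For a node $v$, let $Z^v=\sum_{v'}e^{u(x_v)-u(x_{v'})}>0$, summed over the leaves at or below $v$. If $x_v$ is a possible value of $X_{\le\tau}$, then
$$\mathbb P(V_\tau=v\mid T)=e^{-u(x_v)}Z^v/Z .$$
Summing over such nodes, and using that $T$ has density $Z$,
$$\mathbb E\big[1/Z^{V_\tau}\big]=\mathbb E_0\sum_ve^{-u(x_v)}=\sum_xQ(x)=1,$$
where $x$ ranges over the values of $X_{\le\tau}$. By Jensen's inequality,
$$H(X_{\le\tau}\mid T)\le H(V_\tau\mid T)\le\mathbb EU_\tau+\mathbb E\log Z. \tag{9}$$

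**Exact independence.** Apply the SFRL to $(W,T)$. Append to its variable an independent uniform that samples $V$ given $(W,T)$. This is a seed $R$, and it does not depend on $\tau$. It satisfies
$$H(X_{\le\tau}\mid R)\le H(T\mid R)+H(X_{\le\tau}\mid T)\le J+\log(1+J)+4+\mathbb EU_\tau+\mathbb E\log Z .$$
By (7) and (8), $J\le J+\mathbb E\log Z\le\Gamma$. ∎

### A.3 Choosing the budget

Let $i_t^*=\max_{0\le r\le t}i_r$.

**Lemma 3.** *Every stopping time $\sigma$ satisfies $\mathbb Ei^*_\sigma\le I_\sigma+\log(2+2I_\sigma)$.*

*Proof.* Under $\mathbb P_\otimes$, the process $e^{i_t}$ is a martingale and is the density process of $\mathbb P$. Doob's inequality gives $c\,\mathbb P_\otimes(e^{i^*_\sigma}>c)\le\mathbb P(e^{i^*_\sigma}>c)$. Divide by $c$ and integrate over $c\ge1$ to get $\mathbb E_\otimes e^{i^*_\sigma}\le1+y$, where $y=\mathbb Ei^*_\sigma$. Hence
$$y-I_\sigma\le\log\mathbb Ee^{i^*_\sigma-i_\sigma}\le\log\mathbb E_\otimes e^{i^*_\sigma}\le\log(1+y).$$
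Since $\log(1+y)\le(1+y)/2$, we get $y\le2I_\sigma+1$. Substitute this into the right-hand side. ∎

**Lemma 4 (Bounded information).** *Suppose that $A_M\le\alpha$ surely. If $\alpha=4^k$ with $k\in\mathbb Z$, some seed has $\Delta_\tau\le24\sqrt\alpha$ for all $\tau$. If the model is factual and $\alpha>0$ is arbitrary, some seed has $\Delta_\tau\le9\psi(\alpha)$ for all $\tau$.*

*Proof.* For $\alpha\le1$, both claims follow from Lemma 1, because $\Delta_\tau\le H(X\mid R)$. Assume $\alpha>1$.

In a factual model, $u=-\log s$ is a budget with $U_t=i_t$. Lemma 2 applies with $\Gamma\le\log(1+2\alpha)\le\psi(\alpha)$. It gives $\Delta_\tau\le2\psi(\alpha)+4\le9\psi(\alpha)$.

In general $i_t$ depends on the world, so we announce a coarse description of it first. Let $b=\sqrt\alpha$, which is an integer. For $1\le j\le b$, define
$$\sigma_j=\max\{t:A_t\le jb\},\qquad S_j=\lceil i^*_{\sigma_j}/b\rceil .$$
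Each $\sigma_j$ is a stopping time because $A_{t+1}$ is determined by $X_{\le t}$. Also $\sigma_b=M$.

Form a new model whose text is $S=(S_1,\dots,S_b)$, viewed as one token, followed by $X$. After $S$ and $t\ge0$ further tokens, use the budget
$$U_t=b\,S_{j(t)},\qquad j(t)=\max\{1,\lceil A_t/b\rceil\}.$$
It is nondecreasing, and $U_t\ge i_t$ because $t\le\sigma_{j(t)}$.

For any $\tau$, the time $\sigma=\sigma_{j(\tau)}\ge\tau$ is a stopping time with $A_\sigma\le A_\tau+b$. By Lemma 3,
$$\mathbb EU_\tau\le b+(I_\tau+b)+\log(2+2b^2)\le I_\tau+4b. \tag{10}$$
In particular $b\,\mathbb ES_b=\mathbb EU_M\le5b^2$. Writing the increments of $S$ in unary gives $H(S)\le(b+\mathbb ES_b)\log2\le4.2\,b$.

The information density of the new model is
$$i_t+\log\frac{\mathbb P(S\mid W,X_{\le t})}{\mathbb P(S\mid X_{\le t})}\ \le\ U_t+\log\frac1{\mathbb P(S)}+\log\frac{\mathbb P(S)}{\mathbb P(S\mid X_{\le t})}.$$
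The last ratio equals $Q(X_{\le t})/\mathbb P(X_{\le t}\mid S)$. Given $S$, it is a nonnegative supermartingale starting at $1$. By Ville's inequality, the maximum of its logarithm has mean at most $1$. Therefore
$$\Gamma\le H(S)+1+\log(1+10b^2)\le7.6\,b .$$
Apply Lemma 2 to the new model and delete $S$ from the output. With (10), this gives $\Delta_\tau\le4b+2\Gamma+4\le24b$. ∎

### A.4 Proof of Theorem 1

The lower bound is (1). For the upper bound, take $\gamma(\alpha)=\sqrt\alpha$ and $c=24$ in general, and $\gamma=\psi$ and $c=9$ for factual models.

Assign token $t$ to epoch $k\in\mathbb Z$ if $2^{k-1}<\gamma(A_t)\le2^k$, and to epoch $-\infty$ if $A_t=0$. The epoch of a token is known before the token is drawn. Call a prefix $y$ a *start* if the next token is the first of its epoch, and denote that epoch by $k(y)$.

Each start defines a model. Its belief is the posterior $\pi(\cdot\mid y)$, and its text is the continuation of $y$ to the end of the epoch, padded. Its process $A$ is bounded by $\gamma^{-1}(2^{k(y)})$, and it is factual if the original model is. Lemma 4 gives it a seed $R_y$ whose gap is at most $c\,2^{k(y)}$ at all stopping times. For epoch $-\infty$, Lemma 1 gives gap zero.

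Take the $R_y$ independent and let $R=(R_y)_y$. Generate the text epoch by epoch, using $R_y$ on reaching $y$. This defines a seed.

The event that $X$ begins with $y$ depends only on $W$ and the seeds of shorter starts. Given this event, $W$ has law $\pi(\cdot\mid y)$, while $R_y$ keeps its law and is independent of $W$.

Now expand $H(X_{\le\tau}\mid R)$ by the chain rule over the starts reached strictly before $\tau$. In the term for $y$, drop all seeds except $R_y$ from the conditioning, which can only increase the entropy. The time $\tau$ induces a stopping time within that epoch. So the term is at most $Q(y)$ times the sum of the corresponding conditional mutual information and $c\,2^{k(y)}$. The weighted mutual informations add up to $I_\tau$. Hence
$$\Delta_\tau\le c\;\mathbb E\sum_{k:\ \text{epoch }k\text{ contains some }t\le\tau}2^k .$$
Every $k$ in this sum has $2^k\le2\gamma(A_\tau)$, so the sum is at most $4\gamma(A_\tau)$. Since $\gamma$ is concave, $\Delta_\tau\le4c\,\gamma(I_\tau)$. ∎

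## Appendix B: Theory for Detection

### B.1 Proof of Theorem 2

**The optimal loss.** Suppose a procedure releases $x$ with probability $\mu(x)$. Maximizing over the oracle gives
$$\mathcal L_\lambda=\lambda\Big(1-\sum_x\mu(x)\Big)+\sum_{w,x}\pi(w)\big(\mu(x)-P_w(x)\big)_+ . \tag{11}$$
A detector for samples from $Q$ has $\mu(x)=c(x)Q(x)$ with $c(x)\in[0,1]$. Its loss is
$$\sum_xQ(x)\Big[\int_0^{c(x)}F_x(z)\,dz+\int_{c(x)}^1\lambda\,dz\Big].$$
Since $F_x$ is nondecreasing, minimizing over $c$ yields
$$\mathcal L^*_\lambda=\mathbb E\min\{\lambda,F_Y(\zeta)\}. \tag{12}$$

In a factual model, $F_x=1-s(x)$ on $(0,1]$, which gives the Bayes loss. For arbitrary $\mu$, Jensen's inequality bounds $\sum_x(\mu(x)-Q(x))_+$ by the second term of (11). So replacing $\mu$ by $\min\{\mu,Q\}$ multiplies the loss by at most $1+\lambda$.

**The loss of Algorithm 1.** Use the draft seed, with $R'$ given by Theorem 1 for the residual model. Let $e_R=1-\max_{x\in\mathcal V^M}q_R(x)$. By (2), $e_R\le F_Y(\zeta)$.

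The pair $(W^\star,g(W^\star,R))$ has the law of $(W,X)$. Hence for every oracle, the bracket in the definition of $\mathcal L_\lambda$ is at most $\mathbb P(\text{release},\,\hat X\ne g(W^\star,R))$. It follows that
$$\mathcal L_\lambda\le\mathbb E\big[\lambda\mathbf 1_{\text{flag}}+(1-q_R(\hat X))\mathbf 1_{\text{release}}\big].$$
By (12), it suffices to bound the integrand by $\kappa\min\{\lambda,e_R\}$. Let $1-\epsilon_t$ be the probability of the greedy token at step $t$.

*If the text is released,* every $\hat h_t<\log2$. Since $1-\epsilon_t\ge e^{-\hat h_t}$, we have $\epsilon_t<\frac12$. Also $\hat h_t\ge H_2(\epsilon_t)$, so $\epsilon_t\le\varepsilon(\hat h_t)$. Thus $1-q_R(\hat X)\le\mathrm{SES}\le\lambda<\frac12$. So $\hat X$ is the mode, and the integrand equals $e_R=\min\{\lambda,e_R\}$.

*If the text is flagged,* we claim that $e_R>\lambda/\kappa$, which gives the required bound. Suppose instead that $e_R\le\lambda/\kappa$. Then greedy decoding follows the mode, and $\kappa\epsilon_t\le\lambda$ for all $t$. Fano's inequality and the bound $H_2'\ge\log\frac{1-\lambda}\lambda$ on $(0,\lambda]$ give
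$$\hat h_t\le H_2(\epsilon_t)+\epsilon_t\log(d-1)\le H_2(\kappa\epsilon_t).$$
The function $z\mapsto1-\prod_t(1-z\epsilon_t)$ is concave on $[0,\kappa]$, vanishes at $0$, and equals $e_R$ at $1$. Hence $\mathrm{SES}\le\kappa e_R\le\lambda$, a contradiction.

With the score $1-q_R(\hat X)$, the text is released exactly when $e_R\le\lambda$. The integrand is then $\min\{\lambda,e_R\}$.

**The entropy bound.** Put $J_\tau=I(W;X_{\le\tau}\mid B=1)$. Then $\rho J_\tau\le I(W;X_{\le\tau},B)\le I_\tau+\log2$. By (3) and Theorem 1,
$$H(X_{\le\tau}\mid R)\le\log2+\rho J_\tau+96\sqrt{\rho J_\tau}\le I_\tau+2+96\sqrt{I_\tau+1}. \qquad ∎$$

### B.2 Proof of Corollary 1

**Lemma 5.** *Every seed and stopping time satisfy $\mathbb E|\ell_\tau-i_\tau|\le\Delta_\tau+1$.*

*Proof.* Summing over the values $x$ of $X_{\le\tau}$,
$$\mathbb Ee^{i_\tau-\ell_\tau}\le\sum_{w,x}\pi(w)L_w(x)\,\mathbb Eq_R(x)=1 .$$
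Since $z_+\le e^{z-1}$, we get $\mathbb E|\ell_\tau-i_\tau|=\Delta_\tau+2\,\mathbb E(i_\tau-\ell_\tau)_+\le\Delta_\tau+2/e$. ∎

(a) Let $\nu=\max\{t:C_t\le\theta\}$. Given $R$, this is a stopping time, because $h_t$ is known before token $t$. Thus $\mathbb E\ell_\nu=\mathbb EC_\nu\le\theta$. Given $R$, the informed text $g(W^\star,R)$ is an independent sample from $q_R$. It therefore begins with $X_{\le\nu}$ with probability $\mathbb Ee^{-\ell_\nu}\ge e^{-\theta}$. On this event the oracle accepts the released text.

(b) Apply Theorem 1 and Markov's inequality at the stopping time $\max\{t:A_t\le\alpha\}$.

(c) Given $R$, the process $\ell_t-C_t$ is a martingale. Consider a next-token law $p$ with entropy $h$. Splitting at $p_a=e^{-\Lambda}$ gives
$$\sum_ap_a\log^2p_a\le\Lambda h+d\Lambda^2e^{-\Lambda}\le\Lambda h+1/M .$$
Hence $\mathbb E(\ell_\tau-C_\tau)^2\le\Lambda\,\mathbb EC_\tau+1$. Combine this with Lemma 5. ∎

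## Appendix C: Theory for the Lower Bounds

We prove the three parts of Theorem 3.

**(a), small information.** Let $W$ be a fair bit, and let the single token equal $W$ with probability $(1+\delta)/2$. The $\chi^2$ bound gives $I_1\le\delta^2$. For any seed, $g(0,R)\ne g(1,R)$ with probability at least $\delta$. Hence
$$H(X\mid R)\ge\delta\log2. \tag{13}$$
For $\delta\le\frac13$, it follows that $\Delta_1\ge\delta\log2-\delta^2\ge\sqrt{I_1}/3$.

**(a), large information.** The world consists of $n$ fair bits $f_j$ and $n$ uniform strings $z_j\in\{0,1\}^n$, all independent. The text has $n$ blocks. Block $j$ equals $z_j$ if $f_j=1$ and is a fresh uniform string otherwise. Then $X$ is uniform and independent of $f=(f_j)_j$, and
$$i_{jn}-i_{(j-1)n}=f_j\,n\log2,\qquad I_M=\tfrac12n^2\log2 .$$

Let $\Delta=\max_t\Delta_t$ and suppose that $\Delta+1\le n/24$. From $(R,X)$, guess $f_j=1$ when $\ell_{jn}-\ell_{(j-1)n}>\frac12n\log2$. By Lemma 5 and Markov's inequality, each guess errs with probability at most $4(\Delta+1)/(n\log2)<\frac14$. By (1) and Fano's inequality,
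$$\Delta\ge I(f;R\mid X)\ge n\big(\log2-H_2(\tfrac14)\big)>n/8,$$
a contradiction. So $\Delta>n/24-1\ge\sqrt{I_M}/15-1$.

**(b), small information.** Let $W$ be uniform on $\mathcal V$, and let the single token be uniform on $\mathcal V\setminus\{W\}$. This model is factual, with $I_1=\log\frac d{d-1}$. Every seed has $\max_xq_R(x)\le1-1/d$, so $H(X\mid R)\ge H_2(1/d)$. As $d\to\infty$, both $H_2(1/d)-I_1$ and $\psi(I_1)$ are asymptotic to $(\log d)/d$.

**(b), large information.** Take $d=2M$. Let $W_1,\dots,W_M$ be independent uniform subsets of $\mathcal V$ of size $d/2$. Given these, draw the $X_t$ independently and uniformly from the $W_t$. This model is factual, with $I_t=t\log2$.

Put $\Delta=\max_t\Delta_t$ and $R_t=(R,W_{<t})$, which is independent of $W_t$. By (1), the chain rule and the independence of the pairs $(W_t,X_t)$,
$$\Delta\ge I(W;R\mid X)\ge\sum_tI(W_t;R_t\mid X_t). \tag{14}$$
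We also have
$$H(X_t\mid R_t)\le H(X_{\le t}\mid R)-I(W_{<t};X_{\le t}\mid R)\le\Delta+\log2, \tag{15}$$
because the subtracted term equals $I(W_{<t};X_{\le t},R)\ge(t-1)\log2$.

Let $p$ be the law of $X_t$ given $R_t$, and put $\xi=2p(W_t)-1\in[-1,1]$. Given $R_t$, this variable has mean zero and variance
$$\frac{d\|p\|_2^2-1}{d-1}\ge\|p\|_2^2-\frac1d .$$

The quantity $I(W_t;R_t\mid X_t)$ is the divergence of the true law from the law in which $W_t$ is resampled given $X_t$. Under the resampled law, $(W_t,R_t)$ has density $1+\xi$ with respect to its true law. Data processing, the bound $-\log(1+\xi)\ge-\xi+\xi^2/4$, and Jensen's inequality give
$$I(W_t;R_t\mid X_t)\ge\mathbb E[-\log(1+\xi)]\ge\tfrac14\,\mathbb E\xi^2\ge\tfrac14\Big(e^{-H(X_t\mid R_t)}-\frac1d\Big).$$
Together with (14) and (15), this yields $(8\Delta+1)e^\Delta\ge M$. Hence $\Delta\ge(1-o(1))\log M=(1-o(1))\psi(I_M)$. Lemma 2 with $u=-\log s$ attains this leading constant.

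**(c)** Take $M$ independent copies $(W_t,X_t)$ of the one-bit model, with $\delta=\sqrt{\alpha/M}$. Then $I_M\le\alpha$. Without look-ahead, $X_{\le t}$ is a function of $(R,W_{\le t})$. So $(R,W_{<t})$ determines $X_{<t}$ and is a seed for the $t$-th copy. By (13),
$$\mathbb Eh_t=H(X_t\mid R,X_{<t})\ge H(X_t\mid R,W_{<t})\ge\delta\log2 .$$
Summing over $t$ gives $\mathbb EC_M\ge\sqrt{\alpha M}\,\log2$. ∎
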